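# A Short Stability Proof for Event-Triggered Optimal Backstepping Control of Strict-Feedback Systems With Non-Affine Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of a corrected form of the stability theorem of Wang, Wang and Wang (arXiv:2406.07870) for their event-triggered identifier-critic-actor controller. A correction is unavoidable, because the printed hypothesis admits faults under which no input keeps the state bounded. We assume bounded $C^1$ basis functions, a bounded reference with bounded derivative, and a fault under which large inputs still have a large effect of the same sign. For every bounded set of initial states and sufficiently large feedback gains, all signals are then bounded, the tracking error eventually falls below a prescribed tolerance, and Zeno behavior is excluded. The network weights are bounded directly from their update laws, and one first-contact argument confines the errors to shrinking envelopes. This proof needs no composite Lyapunov function, approximation property or excitation condition. If the boundedness premise of the original proof is granted instead, boundedness and the absence of Zeno behavior follow in a few lines, for every continuous fault and the whole original range of gains.

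**Keywords** Identifier-critic-actor architecture · optimized backstepping · fault-tolerant control · event-triggered control · semiglobal practical tracking

## 1 Introduction

Optimized backstepping, introduced by Wen *et al.* [2], attaches a critic and an actor to each step of a backstepping design. Wen *et al.* [3] later simplified the update laws and used an identifier for the unknown dynamics. Stability proofs for such learning controllers require care. For a different actor-critic scheme, Osinenko *et al.* [4] found a gap and a counterexample.

Event-triggered control (ETC) transmits a new input only when the held one has become too inaccurate. The relative threshold with hyperbolic tangent compensation used below is due to Xing *et al.* [5]. Wang, Wang and Wang [1] combined this mechanism with optimized backstepping for strict-feedback systems with non-affine faults. Their Theorem 1 asserts that, for properly chosen parameters, all error signals are semiglobally uniformly ultimately bounded (SGUUB), tracking is good, and Zeno behavior does not occur.

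The proof in [1, (55)–(81)] estimates a Lyapunov function of $n$ state errors and $3n$ weight errors. It leaves three difficulties. 1) Its decay rate contains the smallest eigenvalue of a matrix $EE^T$ with $E$ a vector, and this eigenvalue is zero for a network with two or more nodes. 2) The approximation residuals and the derivatives of the virtual controls are taken to be bounded, although they depend on the signals being estimated. 3) The hypothesis on the fault excludes nothing, and the theorem is false without a further condition (Example 2).

The method of this paper comes from high-gain and funnel control. Choosing constant gains successively on compact sets goes back at least to Teel and Praly [6], and confining the error to a funnel to Ilchmann *et al.* [7]. The closest arguments are those of Bechlioulis and Rovithakis [8], who bound the derivatives of virtual controls recursively inside exponential envelopes, and of Berger and Dennstädt [9] and Dennstädt [10], who combine funnels with constant intermediate gains. Our fault condition is a known-direction variant of the high-gain property of Berger *et al.* [11]. Schaa and Berger [12] treat event-triggered funnel control of first-order systems. These works concern other controllers, and none of their theorems is invoked here. We know of no proof for the controller of [1] other than the original one.

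This article makes three contributions, all under the regularity conditions of Assumption 1.

1) For faults satisfying Assumption 2 and sufficiently large gains, all three conclusions of [1, Theorem 1] are proved for the same controller, with arbitrary tracking accuracy (Theorem 1). The proof consists of two elementary lemmas and one inequality per backstepping step.

2) Under the boundedness premise used in [1], the same two lemmas give the original conclusions for every continuous fault and all gains $\rho_i>3$ (Theorem 2).

3) Examples show that, without that premise, both a condition on the fault and plant-dependent gains are needed. Assumption 2 is exactly the right condition when the fault is independent of the state and the faulty input map is nondecreasing.

## 2 Preliminaries

### 2.1 Problem Formulation

The plant is

$$
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(\bar x_i),\qquad i=1,\dots,n-1,\\
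\dot x_n&=u+f_n(x)+\sigma(t-T_0)\lambda(x,u),\qquad y=x_1,
\end{aligned}\tag{1}
$$

where $n\ge2$, $\bar x_i=[x_1,\dots,x_i]^T$ and $x=\bar x_n$. The fault $\lambda$ begins at an unknown time $T_0$. Its profile is $\sigma=0$ for $t<T_0$ and $\sigma=1-\mathrm e^{-\kappa(t-T_0)}$ afterwards, with $\kappa>0$. In particular, $0\le\sigma\le1$. The reference signal is $y_r$.

*Definition 1:* A closed-loop signal is SGUUB if, for each compact set of initial states, the design parameters can be chosen so that all solutions from that set exist for $t\ge0$ and the signal obeys a common bound after a common time.

*Assumption 1:* The functions $f_i$ and $\lambda$ are continuous. The reference is $C^1$, with $y_r$ and $\dot y_r$ bounded. The basis vectors $E_{f_i},E_{J_i}$ of Section 3.1 are bounded and $C^1$.

*Assumption 2:* Uniformly for $x$ in compact sets,

$$
\operatorname{sgn}(u)\,\big(u+\lambda(x,u)\big)\to+\infty\quad\text{as }|u|\to\infty .\tag{2}
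$$

*Remark 1:* Reference [1] leaves the basis functions and the class of references unspecified. Assumption 1 supplies the customary conditions, which Gaussian bases satisfy. The assumption stated in [1] is that $|f_n+\sigma\lambda|\le\bar h(x,u)$ for some function $\bar h$. This always holds, with $\bar h=|f_n|+|\lambda|$. Assumption 2 allows arbitrary growth in $x$ and requires no monotonicity or differentiability in $u$.

*Control Objective:* All error signals are to be SGUUB, $|y-y_r|$ is to become smaller than a prescribed tolerance, and the times between events are to have a positive lower bound.

## 3 Main Results

### 3.1 Event-Triggered Optimal Backstepping Control

We recall the controller of [1], writing $W$ for the weight estimates, $\alpha_1,\dots,\alpha_{n-1}$ for the virtual controls, and $\alpha_n$ for the nominal input $\hat u$. With $\alpha_0=y_r$, set, for $i=1,\dots,n$,

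$$
e_i=x_i-\alpha_{i-1},\qquad \alpha_i=-\rho_ie_i-d_i,\qquad d_i=W_{f_i}^TE_{f_i}+\tfrac12W_{a_i}^TE_{J_i}.\tag{3}
$$

Here $E_{J_i}=E_{J_i}(\bar x_i,e_i)$ for all $i$, and $E_{f_i}=E_{f_i}(\bar x_i)$ for $i<n$. As prescribed in [1, Remark 4], the last identifier uses a filtered input:

$$
E_{f_n}=E_{f_n}(x,u_f),\qquad \dot\xi=A\xi+Bu,\qquad u_f=H\xi,
$$

with $A$ Hurwitz. This includes the Butterworth low-pass filters.

The identifier, critic and actor weights obey

$$
\begin{aligned}
\dot W_{f_i}&=\Pi_i\big(E_{f_i}e_i-\gamma_iW_{f_i}\big),\\
\dot W_{c_i}&=-\varepsilon_{c_i}E_{J_i}E_{J_i}^TW_{c_i},\\
\dot W_{a_i}&=-E_{J_i}E_{J_i}^T\big(\varepsilon_{a_i}(W_{a_i}-W_{c_i})+\varepsilon_{c_i}W_{c_i}\big),
\end{aligned}\tag{4}
$$

where $\Pi_i$ is symmetric positive definite and $\gamma_i,\varepsilon_{c_i},\varepsilon_{a_i}>0$. The further restrictions that [1] places on $\varepsilon_{c_i},\varepsilon_{a_i}$ are not needed. The *error signals* are the $e_i$ and the differences between the weights and their constant ideal values.

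Starting from $t_0=0$, the input is generated by

$$
\begin{aligned}
U&=-(1+\beta)\Big(\alpha_n\tanh\frac{e_n\alpha_n}{v}+\zeta\tanh\frac{e_n\zeta}{v}\Big),\\
u(t)&=U(t_k),\qquad t\in[t_k,t_{k+1}),\\
t_{k+1}&=\inf\{t>t_k:\ |U(t)-U(t_k)|\ge\beta|U(t_k)|+\theta\},
\end{aligned}\tag{5}
$$

where $0<\beta<1$, $\theta,v>0$ and $\zeta>\theta/(1-\beta)$.

The closed-loop state consists of $x$, $\xi$ and the weights. Between events it solves a differential equation with continuous right-hand side. Since $U$ is continuous and $\theta>0$, we have $t_{k+1}>t_k$. Thus each initial state has a maximal solution on some interval $[0,T)$, and $T<\infty$ is possible only if the state is unbounded or events accumulate at $T$. Below, "solution" means any maximal solution, so uniqueness is not required.

With $g_i=f_i-\dot\alpha_{i-1}$, equations (1) and (3) give

$$
\dot e_i=-\rho_ie_i+e_{i+1}-d_i+g_i\quad(i<n),\qquad \dot e_n=u+\sigma\lambda+g_n .\tag{6}
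$$

### 3.2 Stability Analysis

Assumption 1 is in force throughout. Fix $R>0$, and consider solutions starting in the set $\mathcal B_R$ where $x$, $\xi$ and each weight vector have norm at most $R$. Also fix the functions $f_i,\lambda,y_r$, the bases, the filter, and all design parameters except the gains $\rho_i$. Constants may depend on these data, but not on $T_0$ or on the particular solution.

*Lemma 1:* Given $i\le n$, $b>0$ and $\rho_1,\dots,\rho_{i-1}$, there is a constant $M_i$, **independent of $\rho_i,\dots,\rho_n$**, with the following property. If $|e_1|,\dots,|e_i|\le b$ on $[0,t]$, then $\|\bar x_i\|$, $|d_i|+|g_i|$ and the norms of the weights of steps $1,\dots,i$ are at most $M_i$ on $[0,t]$.

*Proof:* Let $j\le i$. By (4), each of $W_{c_j}$ and $W_{a_j}-W_{c_j}$ solves an equation $\dot w=-\varepsilon E_{J_j}E_{J_j}^Tw$ with $\varepsilon>0$, so its norm does not increase. Hence $\|W_{c_j}\|\le R$ and $\|W_{a_j}\|\le3R$. The weight $W_{f_j}$ is the state of a linear system with Hurwitz matrix $-\gamma_j\Pi_j$ and bounded input $\Pi_jE_{f_j}e_j$. Therefore these weights, and $d_1,\dots,d_i$, have bounds that involve no gain.

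Next, $x_1=e_1+y_r$ and $x_j=e_j-\rho_{j-1}e_{j-1}-d_{j-1}$ for $2\le j\le i$. This bounds $\bar x_i$ and $f_1,\dots,f_i$ using only the gains $\rho_1,\dots,\rho_{i-1}$.

It remains to bound $\dot\alpha_{i-1}$. For $i=1$ it equals $\dot y_r$. For $i\ge2$, $\alpha_{i-1}$ is a $C^1$ function of $y_r$, $\bar x_{i-1}$ and the weights of steps $1,\dots,i-1$, and this function involves only the gains $\rho_1,\dots,\rho_{i-1}$. Its arguments are bounded. So are their time derivatives, by (4) and the first $i-1$ equations of (1). The chain rule completes the proof. ∎

The next lemma adapts the ETC argument of [5], which is also used in [1].

*Lemma 2:* (a) Along every solution,

$$
e_nu\le-|e_n\alpha_n|+2v,\tag{7}
$$

and the same holds with $u$ replaced by its left limit.

(b) If $|e_1|,\dots,|e_n|\le b$ on $[0,T)$, then $T=\infty$, the state and the input are bounded, and $t_{k+1}-t_k\ge\theta/L$ for some $L>0$. The bounds and $L$ depend only on $b$, the gains and the fixed data.

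*Proof:* (a) Put $p=-e_nu$ and $P=-e_nU$. Both $u$ and its left limit satisfy $|u-U|\le\beta|u|+\theta$, so $p+\beta|p|\ge P-\theta|e_n|$. Since $z\tanh z\ge\max\{0,|z|-1\}$, we have $P\ge0$ and $P/(1+\beta)\ge|e_n\alpha_n|+\zeta|e_n|-2v$. For either sign of $p$, it follows that

$$
p\ge\frac{P}{1+\beta}-\frac{\theta|e_n|}{1-\beta}\ge|e_n\alpha_n|-2v .
$$

(b) Lemma 1 bounds $x$, the weights and $\alpha_n$. This bounds $U$, hence its samples $u$, and hence $\xi$. The closed-loop equations then bound the derivative of the state. As $U$ is a $C^1$ function of the state and $y_r$, we obtain $|\dot U|\le L$ between events. Thus

$$
\theta\le|U(t_{k+1})-U(t_k)|\le L(t_{k+1}-t_k).
$$

The state is bounded and events do not accumulate, so $T=\infty$. ∎

Now fix a tolerance $\delta>0$. We choose the gains in order, together with envelopes

$$
b_i(t)=r_i\mathrm e^{-t}+\delta,\qquad R+|y_r(0)|=r_1\le r_2\le\dots\le r_n,
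$$

such that $|e_i(0)|\le r_i$. This bound is clear for $i=1$. Once $r_i$ and $\rho_1,\dots,\rho_{i-1}$ are known, let $M_i$ be given by Lemma 1 with $b=r_i+\delta$.

Call $\tau\in(0,T)$ a *contact time for $e_i$* if $|e_j|\le b_j$ on $[0,\tau]$ for all $j$, and $|e_i(\tau)|=b_i(\tau)$. With $s=\operatorname{sgn}e_i(\tau)$, the gains will ensure that at every such time the left derivative satisfies

$$
s\,\dot e_i(\tau^-)<-r_i .\tag{8}
$$

*Step $i$ $(i=1,\dots,n-1)$:* Take any $\rho_i$ as follows, and then define $r_{i+1}$:

$$
\rho_i>3+\frac{R+2M_i+r_i}{\delta},\qquad r_{i+1}=\rho_ir_i+R+M_i .\tag{9}
$$

Lemma 1 at $t=0$ gives $|e_{i+1}(0)|=|x_{i+1}(0)+\rho_ie_i(0)+d_i(0)|\le r_{i+1}$. At a contact time for $e_i$, equation (6) and Lemma 1 give

$$
s\dot e_i\le-\rho_ib_i+b_{i+1}+M_i=(R+M_i)\mathrm e^{-\tau}-(\rho_i-1)\delta+M_i<-r_i ,
$$

which is (8). The two terms $\pm\rho_ir_i\mathrm e^{-\tau}$ have cancelled. This is why a large gain does no harm, even though it enlarges the next initial error.

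*Step $n$:* The quantity $u+\sigma\lambda$ is a convex combination of $u$ and $u+\lambda$. By Assumption 2, there is therefore a $Q>0$ such that

$$
\operatorname{sgn}(u)(u+\sigma\lambda)>M_n+r_n\quad\text{whenever } |u|\ge Q,\ \|x\|\le M_n,\ 0\le\sigma\le1 .\tag{10}
$$

Take any

$$
\rho_n>3+\frac{Q+M_n+2v/\delta}{\delta}.\tag{11}
$$

At a contact time for $e_n$, write $u=u(\tau^-)$. Dividing (7) by $|e_n|\ge\delta$ gives

$$
-su\ge|\alpha_n|-2v/\delta\ge\rho_n\delta-M_n-2v/\delta>Q .
$$

Thus $\operatorname{sgn}u=-s$ and $|u|>Q$. By (6) and (10), $s\dot e_n(\tau^-)<-(M_n+r_n)+M_n=-r_n$, which is again (8).

**Theorem 1:** *Consider the plant (1) with the controller (3)–(5), under Assumptions 1 and 2. Given $R,\delta>0$, choose $\rho_1,\dots,\rho_n$ successively according to (9) and (11). Then every solution starting in $\mathcal B_R$ exists for all $t\ge0$, and the following hold uniformly over these solutions and over $T_0$.*

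1. *The state, the weights and the input are bounded. In particular, all error signals are SGUUB.*
2. *$|e_i(t)|<r_i\mathrm e^{-t}+\delta$ for all $i$ and $t\ge0$. In particular,*
$$|y(t)-y_r(t)|<\big(R+|y_r(0)|\big)\mathrm e^{-t}+\delta .$$
3. *The times between events have a positive lower bound, so Zeno behavior does not occur.*

*Proof:* Initially $|e_i|\le r_i<b_i$ for all $i$. Suppose that one of the inequalities $|e_i|<b_i$ fails on $[0,T)$. The first failure occurs at a contact time $\tau$ for some $e_i$. The function $b_i-se_i$ is positive before $\tau$ and vanishes at $\tau$, so

$$
s\dot e_i(\tau^-)\ge\dot b_i(\tau)\ge-r_i .
$$

This contradicts (8). Hence $|e_i|<b_i\le r_n+\delta$ on $[0,T)$ for all $i$, and Lemma 2(b) gives the remaining assertions. ∎

*Remark 2:* The monotonicity of $\|W_{a_i}-W_{c_i}\|$ is observed in [1, (25)] to motivate the update laws, but is not used in the stability analysis there. Together with the monotonicity of $\|W_{c_i}\|$, it replaces all the critic and actor estimates of that analysis.

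Theorem 1 assumes nothing about trajectories. For comparison, we also treat the setting in which [1] works. That paper writes $f_i=W_{f_i}^{*T}E_{f_i}+\omega_{f_i}$ for $i<n$, and uses

$$
e_n(f_n+\sigma\lambda)\le e_n\big(W_{f_n}^{*T}E_{f_n}+\omega_{f_n}\big)+\tfrac12 ,
$$

with constant ideal weights $W_{f_i}^*$. After its equation (77), it takes all $\omega_{f_i}$ and $\dot\alpha_{i-1}$ to be bounded. Under Assumption 1, this premise implies that, for some constant $C$,

$$
e_ig_i\le C(1+|e_i|)\quad(i<n),\qquad e_n(g_n+\sigma\lambda)\le C(1+|e_n|).\tag{12}
$$

**Theorem 2:** *Let Assumption 1 hold, let all $\rho_i>3$, and fix $R,C>0$. Put*

$$
V=\tfrac12\sum_{i=1}^n\big(e_i^2+W_{f_i}^T\Pi_i^{-1}W_{f_i}\big).
$$

*There are $a,m>0$ such that every solution from $\mathcal B_R$ along which (12) holds exists for all $t\ge0$ and satisfies $V(t)\le\mathrm e^{-at}V(0)+m/a$. For these solutions, $\limsup_{t\to\infty}|y-y_r|\le\sqrt{2m/a}$, and conclusions 1 and 3 of Theorem 1 hold.*

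*Proof:* By (7), $e_nu\le e_n\alpha_n+2v$. Differentiate $V$ between events using (4) and (6). The terms $e_iW_{f_i}^TE_{f_i}$ cancel. We have $\sum_{i<n} e_ie_{i+1}\le\sum_i e_i^2$, and the bound $\|W_{a_i}\|\le3R$ in the proof of Lemma 1 holds on every solution. Thus, for some constant $C'$,

$$
\dot V\le-\sum_i\big((\rho_i-1)e_i^2+\gamma_i\|W_{f_i}\|^2\big)+C'\sum_i(1+|e_i|)\le-aV+m ,
$$

where the last step uses $C'|e_i|\le e_i^2+C'^2/4$. Since $V$ is continuous at events, integration gives the stated bound on $[0,T)$. As $V(0)$ is bounded on $\mathcal B_R$, Lemma 2(b) gives the rest. ∎

## 4 Examples

The examples are analytic, and the bases and references satisfy Assumption 1 throughout.

*Example 1 (the plant simulated in [1]):* Let $n=2$, $f_1=x_1\sin x_1$, $f_2=x_2\cos x_1$, $y_r=\sin t$ and $\lambda=4(x_1x_2+\sin u)+2$. Since $|\lambda|\le4|x_1x_2|+6$, Assumption 2 holds, although $u+\lambda$ is not monotone in $u$. Theorem 1 applies with gains satisfying (9) and (11). We make no claim about the particular numerical gains of [1].

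*Example 2 (a fault condition is needed):* Let all $f_i=0$ and $\lambda=1+u^2$. The assumption of [1] holds with $\bar h=1+u^2$. Once $\sigma\ge3/4$, every input gives

$$
\dot x_n=u+\sigma(1+u^2)\ge(\sigma-\tfrac12)(1+u^2)\ge\tfrac14 .
$$

No solution is therefore both global and bounded. By Lemma 2(b), the errors are unbounded for all admissible parameters and all initial states. Hence [1, Theorem 1] is false as printed.

Next, suppose that $\lambda=\lambda(u)$, that $u+\lambda(u)$ is nondecreasing, and that (2) fails. Then $u+\lambda$ is bounded on one side, say $u+\lambda\le K$ with $K\ge0$. Take $f_n=-K-1$. If the errors were bounded, Lemma 2(b) would make $x$ and $u$ bounded on $[0,\infty)$. But then $\dot x_n\le(1-\sigma)u-1\to-1$, a contradiction. A lower bound is treated symmetrically. Within this class of faults, Assumption 2 is thus necessary and sufficient for the errors to be SGUUB for every choice of the $f_i$.

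*Example 3 (the gains must depend on the plant):* Fix all design parameters, including the gains. Take $n=2$, $f_1=\lambda=y_r=0$, $f_2=K(1+x_2^2)$ and zero initial state. The estimates for the weights in Lemma 1 are affine in the bound on the errors. So (3) and (5) give $|u(t)|\le c(1+\sup_{[0,t]}\|x\|)$, with $c$ independent of $K$.

While $t\le1$ and $x_2$ has been nondecreasing, we have $0\le x_1\le x_2$, and hence $|u|\le2c(1+x_2^2)$. For $K=2c+2$, this gives $\dot x_2\ge2(1+x_2^2)$. Thus $x_2$ keeps increasing and $x_2\ge\tan2t$, so $T\le\pi/4$. The condition $\rho_i>3$ alone is therefore insufficient.

*Example 4 (the weight bounds must depend on $R$):* Let $f_i=\lambda=y_r=0$, and let $E_{J_1}$ have at least two components. For any $w$ orthogonal to $E_{J_1}(0,0)$, the state with $W_{c_1}=W_{a_1}=w$ and all other components zero is an equilibrium. Since $w$ can be arbitrarily large, the weights have no ultimate bound independent of the initial set.

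## 5 Conclusion

The stability of the event-triggered controller of [1] follows from direct bounds on its weights and one first-contact argument. Under Assumptions 1 and 2, sufficiently large gains give semiglobal boundedness, any prescribed tracking accuracy, and a uniform positive time between events. Under Assumption 1 and the boundedness premise of [1], the original conclusions hold without Assumption 2 for all $\rho_i>3$. With neither that premise nor a condition on the fault, the statement is false. Like [1, Theorem 1], these results concern stability and tracking, and assert nothing about optimality of the cost.
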